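# The Consistent Ways to Balance Leximax Fairness and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for balancing fairness and efficiency often fix the utilities of some parties and re-solve the problem for the rest. A method is consistent if re-solving never overturns its own solution. We characterize all methods that are Pareto efficient, anonymous and consistent on convex feasible sets, or on polytopes alone. We assume neither continuity nor that anything is being maximized. Every such method turns out to maximize a sum of concave transformed utilities, provided the transformation may take values in an ordered extension of the real numbers. Up to tie-breaking, the method is leximax across fixed utility thresholds and maximizes an ordinary concave sum between them. This gives a counterpart without continuity to Lensberg's 1987 theorem on collective rationality. It follows that a method independent of the unit of utility is $\alpha$-fair or leximax, and that a method independent of the origin is utilitarian, exponential or leximax. It also follows that no such method can switch from maximin to utilitarianism at a fixed distance from the worst-off party.

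## 1 Introduction

A planner who allocates hospital capacity, relief supplies or bandwidth usually cares both about total benefit and about the parties who fare worst. The utilitarian criterion expresses the first concern. The leximax criterion (called leximin in economics) expresses the second, by maximizing the smallest utility, then the second smallest, and so on. Most planners want something in between, together with a reason for preferring one compromise to another.

Chen and Hooker (2020) propose a compromise of an unusual kind. They maximize one social welfare function (SWF), fix the utility of the worst-off party, and continue with a different SWF for the remaining parties. Priority goes to those within a distance $\Delta$ of the worst-off. The outcome is not defined as the maximum of a single objective, and it can jump when the data change slightly. The procedure therefore lies outside the classical characterizations of welfare criteria. This raises the question of what new compromises become available once such procedures are allowed.

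We answer the question under a requirement suggested by the practice of fixing and re-solving. Suppose a health authority adopts a plan, and a regional office then applies the same method to its own patients while holding everyone else's utility fixed. The office should arrive at the plan it was given. This property is known as *consistency*. We combine it only with Pareto efficiency and with anonymity, which says that the names of the parties do not matter. Apart from this, the method can be an arbitrary function of the set of feasible utility vectors.

We obtain three results. The main one is that these requirements alone force the method to maximize an additive, strictly concave SWF with values in an ordered field (Theorem 7). In particular, the Pigou–Dalton condition and independence of irrelevant alternatives, which are normally imposed as separate axioms, become consequences. Second, we describe the resulting methods with real-valued functions and give a sequential procedure that realizes each description (Theorems 8 and 9). Third, we determine which methods are independent of the unit or the origin of utility (Theorem 11). In each case a single trade-off parameter remains.

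Section 2 reviews earlier characterizations, and Section 3 states the model. Section 4, which contains most of the work, derives the basic properties of consistent methods. Sections 5 through 7 prove the three results, and Section 8 applies them to threshold criteria. Two proofs are deferred to appendices.

## 2 Earlier Characterizations

### 2.1 Continuous Rules

Consistency goes back to Harsanyi (1959). The closest predecessor of our work is Lensberg (1987), who shows that a Pareto efficient, continuous and consistent rule maximizes an additively separable SWF. He needs consistency only for pairs of parties and does not need anonymity, so neither theorem contains the other.

Continuity, however, excludes both of the criteria we wish to combine. Leximax selects $(1+\epsilon,1+\epsilon)$ from the segment joining that point to $(1,2)$, but it selects $(1,2)$ when $\epsilon=0$. A utilitarian solution jumps from one end of a budget line to the other as the slope passes through $-1$.

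### 2.2 Discontinuous Rules

Particular rules have been characterized without continuity by adding a strong axiom to our three. Invariance under separate rescaling of each party's utility yields the Nash solution (Lensberg 1988), and individual monotonicity yields leximax (see Thomson and Lensberg 1989). These axioms leave no room for a trade-off. We know of no earlier description of the rules that satisfy the three axioms alone.

We borrow from Lensberg (1988) the idea of embedding a problem in a larger one with cyclic symmetry, and the first case of Lemma 1 is a version of his argument. Replication of parties is also a familiar device in the study of consistency (Young 1987).

### 2.3 Welfare Orderings

More is known when a separable ranking of all utility vectors is given at the outset. Deschamps and Gevers (1978) jointly characterize utilitarian and lexicographic rankings by invariance under common changes of unit and origin. With continuity, either invariance alone leads to power or exponential sums (Kolm 1976, Roberts 1980). Pivato (2014) represents separable preferences by sums in ordered groups. Nakada and Sakamoto (2024) show that discontinuous separable rankings satisfying an equity condition give rise to thresholds of absolute priority, and the structure in Section 6 closely parallels theirs.

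The functional forms we obtain are thus familiar. Our contribution is to derive them for an arbitrary selection procedure, where no ranking, equity condition or regularity is available to begin with.

### 2.4 Threshold Criteria

Williams and Cookson (2000) suggest a two-party criterion that is maximin when the utilities differ by less than $\Delta$ and utilitarian otherwise. Hooker and Williams (2012) extend it to $n$ parties, and Chen and Hooker (2020) replace its maximin component with leximax. One might hope that some other extension would be consistent. Section 8 shows that no efficient and anonymous extension is.

## 3 Defining Admissible Rules

Let $N$ be a finite nonempty set of parties, drawn from a countably infinite population. A *problem* is a nonempty compact convex set $S\subset\mathbb R_+^N$ that allows free disposal: if $u\in S$ and $0\le v\le u$, then $v\in S$. For compact $A\subset\mathbb R^N_+$, we let $\operatorname{hull}A$ be the smallest problem containing $A$. It consists of the nonnegative vectors that lie below a point of the convex hull of $A$. We write $e_i$ for a unit vector and $\mathbf 1$ for a vector of ones.

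A *rule* $\phi$ selects a *solution* $\phi(S)\in S$ for each problem in its domain. The domain is either all problems or all problems that are polytopes. Our proofs apply to both, because every construction below produces polytopes from polytopes.

For $x\in S$ and nonempty $M\subseteq N$, the *reduced problem* is
$$S^x_M=\{v\in\mathbb R^M_+ : (v,x_{N\setminus M})\in S\}.$$
We call a rule *admissible* if it has the following properties.

* *Efficiency.* No $u\in S$ satisfies $u\ge\phi(S)$ and $u\ne\phi(S)$.
* *Anonymity.* Renaming the parties in $S$ renames the coordinates of $\phi(S)$ accordingly.
* *Consistency.* If $x=\phi(S)$, then $x_M=\phi(S^x_M)$ for every nonempty $M\subseteq N$.

The bargaining literature usually considers only problems that contain a strictly positive point. Our results cover that convention too. A rule on such problems extends to all problems by giving zero to the parties whose utility is identically zero and solving for the rest, and this extension preserves the three properties.

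We use two facts repeatedly. By anonymity, a permutation that preserves $S$ also preserves $\phi(S)$. By consistency, $\phi(S\times S')=(\phi(S),\phi(S'))$. When we refer to the reduced problem of a block of variables, all other variables are fixed at the solution.

## 4 Properties of Admissible Rules

Throughout this section $\phi$ is admissible. The proofs share a strategy. We place copies of the parties in a larger problem, use what is already known to force the copies to receive equal utilities, and compare two reduced problems.

### 4.1 Transfers Between Two Parties

We start with two parties who are identical except for a cap on the utility of one. On the domain of polytopes, the function $\rho$ below is taken to be piecewise linear.

**Lemma 1.** *Let $\rho$ be continuous, convex and strictly increasing on $[0,B]$, let $0\le s\le B$, and suppose*
$$Q=\{u\in[0,B]^2 : u_1\le s,\ \rho(u_1)+\rho(u_2)\le\sigma\}$$
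*is nonempty. Then $x=\phi(Q)$ satisfies $x_1=\min\{s,x_2\}$.*

The proof is in Appendix 1. With $\rho(u)=u$ and $B$ large, the lemma covers every problem of the form $\{u\ge0: u_1\le s,\ u_1+u_2\le\sigma\}$. It allows us to pool copies of an arbitrary problem.

**Lemma 2.** *Let $x=\phi(S)$. For each integer $m\ge1$, the solution of*
$$P_m(S)=\Big\{(z^1,\dots,z^m)\ge0 : \frac{x+z^1+\dots+z^m}{m+1}\in S\Big\}$$
*is $(x,\dots,x)$. Moreover, $x$ solves the magnified problem $\{u\ge0: x+(u-x)/k\in S\}$ for every integer $k\ge2$.*

*Proof.* Consider the problem in nonnegative vectors $y,z^1,\dots,z^m$ defined by
$$y\in S,\qquad \frac{y+z^1+\dots+z^m}{m+1}\in S.$$
At its solution the $z^j$ have a common value $z$. The reduced problem of $(y_i,z^1_i)$ consists of a cap on $y_i$, imposed by $y\in S$, and a bound on $y_i+z_i^1$. By Lemma 1 we have $y\le z$, and $y_i<z_i$ is possible only if $y_i$ cannot be raised within $S$. But if $y_i<z_i$, the average $(y+mz)/(m+1)$ is a point of $S$ that dominates $y$ and has a larger $i$th coordinate. Thus $y=z$.

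By convexity, the reduced problem of $y$ is now exactly $S$, so that $y=z=x$. The reduced problem of $(z^1,\dots,z^m)$ is then $P_m(S)$, and that of $z^1$ is the magnified problem with $k=m+1$. $\square$

We can now show that no Pigou–Dalton transfer is feasible at a solution.

**Theorem 3.** *If $x=\phi(S)$ and $x_i<x_j$, then $x+\epsilon(e_i-e_j)\notin S$ for all $\epsilon>0$.*

*Proof.* Suppose such a transfer is feasible. By consistency we may assume $N=\{1,2\}$ and $x_1<x_2$. Let $g(b)=\max\{a:(a,b)\in S\}$, which is continuous and concave on its domain. Efficiency gives $g(x_2)=x_1$. The concave function $g(b)+b$ is at least as large at $x_2-\epsilon$ as at $x_2$, and so it is nonincreasing to the right of some $b_0<x_2$. After magnifying $S$ by Lemma 2 with $x_2(1-1/k)\ge b_0$, we may assume it is nonincreasing on its whole domain $[0,B]$.

Let $\rho=-g$, which is convex and strictly increasing, and let $h(u)=u_1+\rho(u_2)$. Then
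$$S=\{u\in\mathbb R_+\times[0,B] : h(u)\le0\},$$
and $S$ is closed under all transfers from party 2 to party 1.

Let $(\gamma,\gamma)$ be the largest diagonal point of $S$, so that $\gamma\ge(x_1+x_2)/2>x_1$. Let $S^\circ$ be the intersection of $S$ with its mirror image in the diagonal. By symmetry, $\phi(S^\circ)=(\gamma,\gamma)$. Every $(a,b)\in S$ with $a\le\gamma$ belongs to $S^\circ$, because $(b,a)$ results from a transfer if $a\le b$ and lies below $(\gamma,\gamma)$ otherwise.

Now consider the problem in $y,w,z^1,\dots,z^m\in\mathbb R_+\times[0,B]$ defined by
$$y\in S,\qquad w\in S^\circ,\qquad h(y)+h(w)+\sum_{j=1}^m h(z^j)\le0.$$
At its solution the $z^j$ have a common value $z$, and efficiency makes the last constraint tight. Hence
$$0\le h(z)\le -2\rho(0)/m. \tag{1}$$
Lemma 1 applies to each coordinate of $y$ or $w$, paired with the same coordinate of $z^1$. It shows that $y,w\le z$, with equality in each coordinate that can be raised within $S$ or $S^\circ$, respectively. Equality also holds in a second coordinate that equals $B$.

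If $h(y)<0$, these observations give $y=z$, contrary to (1). Thus $h(y)=0$, the reduced problem of $y$ is $S$, and $y=x$. In particular, $z_2\ge x_2$.

Suppose $w_1<\gamma$. Then $S^\circ$ and $S$ agree near $w$, and the same argument gives $h(w)=0$. The reduced problem of $w$ is then $S^\circ$, so that $w_1=\gamma$, a contradiction. Therefore $z_1\ge w_1\ge\gamma$.

We conclude that $h(z)\ge\gamma+\rho(x_2)=\gamma-x_1>0$ for every $m$, which contradicts (1) when $m$ is large. $\square$

The theorem has a consequence that we use twice.

> $(*)$ Let $A$ and $C$ be compact convex sets, each closed under transfers from party $j$ to party $i$ that keep $u_j\ge0$. Then the solution $x$ of $\operatorname{hull}(A\cup C)$ satisfies $x_j\le x_i$.

Indeed, $x$ is efficient and so is a convex combination of a point of $A$ and a point of $C$. If $x_j>x_i$, one of these points has positive weight and a positive $j$th coordinate. A transfer at that point yields a feasible transfer at $x$.

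### 4.2 Adding and Removing Alternatives

We show first that constraints that are slack at the solution can be dropped.

**Lemma 4.** *Let $x=\phi(S)$, and let $S'\supseteq S$ be a problem that agrees with $S$ in a neighborhood of $x$. Then $\phi(S')=x$.*

*Proof.* The problems $S_j=S'\cap(x+2^j(S-x))$ increase from $S_0=S$ to $S'$ in finitely many steps, and $S_{j+1}\subseteq x+2(S_j-x)$. It therefore suffices to prove $\phi(S')=x$ under the assumption $S\subseteq S'\subseteq x+2(S-x)$. On two copies of $N$, define
$$A=\{(z,w): 0\le z\le w,\ (z+w)/2\in S\},$$
$$C=\{(z-t,w+t): z\in S,\ w\in S',\ (z+w)/2\in S,\ 0\le t\le z\},$$
and let $T=\operatorname{hull}(A\cup C)$. Every $(z,w)\in T$ has $z\in S$ and $(z+w)/2\in S$.

Let $(z,w)=\phi(T)$. By $(*)$ we have $z\le w$, and so $(z,w)\in A$. If $z_i<w_i$, a small transfer from $w_i$ to $z_i$ stays in $A$, contrary to Theorem 3. Thus $z=w\in S$. The reduced problem of $z$ is contained in $S$. It also contains $S$, because $(u,w)\in C$ for all $u\in S$. Hence $z=w=x$.

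It remains to show that the reduced problem of $w$ is $S'$. For $u\in S'$ we have $(x+u)/2\in S$, so that $(x,u)\in C$. Conversely, let $(x,u)\in T$, say
$$(x,u)\le\theta(z^1,w^1)+(1-\theta)(z^2-t,w^2+t),$$
with the two points written as in the definitions of $A$ and $C$. The point $\theta(z^1+w^1)/2+(1-\theta)z^2$ belongs to $S$ and dominates
$$x+\theta(w^1-z^1)/2+(1-\theta)t.$$
Since $x$ is efficient, $\theta(w^1-z^1)=(1-\theta)t=0$. Therefore $u\le\theta z^1+(1-\theta)w^2\in S'$. $\square$

The next result is independence of irrelevant alternatives.

**Theorem 5.** *If $S\subseteq R$ are problems and $x=\phi(R)$ belongs to $S$, then $\phi(S)=x$.*

*Proof.* We first observe that capping a party at its solution value changes nothing. Let $v=\phi(V)$, $V'=V\cap\{u_i\le v_i\}$ and $v'=\phi(V')$. If $v'_i<v_i$, Lemma 4 gives $v'=v$, a contradiction. So $v'_i=v_i$. The other parties then have the same reduced problem in $V$ and $V'$, and $v'=v$.

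Applying this observation repeatedly to $P_2(R)$, we find that $(x,x)$ solves
$$P=\{(y,z)\ge0 : (x+y+z)/3\in R,\ z\le x\}.$$
Let $\eta(z)=\sum_i(x_i-z_i)$, and define
$$A=\{(y,z)\in P: y\ge x-2\eta(z)\mathbf 1\},\qquad C=\{(y+t,x-t): y\in S,\ 0\le t\le x\}.$$
Then $T=\operatorname{hull}(A\cup C)$ is contained in $P$. Let $(y,z)=\phi(T)$. By $(*)$ we have $y\ge z$.

Suppose $z\ne x$. Then $\eta(z)>0$, and $y_i\ge z_i>x_i-2\eta(z)$ for all $i$. Thus $A$, $T$ and $P$ agree near $(y,z)$. Lemma 4 gives $(y,z)=\phi(P)=(x,x)$, a contradiction. Hence $z=x$ and $y\ge x$, and efficiency of $x$ in $R$ gives $y=x$.

The reduced problem of $y$ contains $S$, because $S\times\{x\}\subseteq C$. Conversely, all points of $A\cup C$ have second block at most $x$. So if $(u,x)\in T$, it lies below a convex combination of points of $A\cup C$ whose second block equals $x$. In $C$ these points form $S\times\{x\}$. In $A$ the only such point is $(x,x)$, again by efficiency. Thus $u\in S$. The reduced problem of $y$ is therefore $S$, and $\phi(S)=x$. $\square$

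### 4.3 Simultaneous Transfers

Several transfers may be feasible together even though none is feasible alone. We can now exclude this as well.

**Lemma 6.** *Let $x=\phi(S)$ and $d=\sum_{k=1}^m\delta_k(e_{i_k}-e_{j_k})$, where $m\ge1$, $\delta_k>0$ and $x_{i_k}<x_{j_k}$ for all $k$. Then $x+d\notin S$.*

*Proof.* Suppose $x+d\in S$. By convexity we may scale $d$ so that $2\delta_k<x_{j_k}-x_{i_k}$ for all $k$. Let $y^k=x+\delta_k(e_{i_k}-e_{j_k})$, and write $X=(x,\dots,x)$ and $Y=(y^1,\dots,y^m)$. Since $x+d/(m+1)\in S$, we have $Y\in P_m(S)$. By Lemma 2 and Theorem 5, $X$ solves $\operatorname{hull}\{X,Y\}$.

On the other hand, efficiency and Theorem 3 imply that $y^k$ solves $\operatorname{hull}\{x,y^k\}$. Thus $Y$ solves the product of these $m$ problems, which contains $\operatorname{hull}\{X,Y\}$. By Theorem 5, $Y$ also solves $\operatorname{hull}\{X,Y\}$. This is impossible, because $X\neq Y$. $\square$

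## 5 The Underlying Social Welfare Function

We now prove the main result. For a function with values in an ordered field that contains $\mathbb R$, concavity is defined by the usual inequality with real weights.

**Theorem 7.** *The following are equivalent for a rule $\phi$.*

*(a) $\phi$ is efficient, anonymous and consistent.*

*(b) For any finitely many problems $S_k$ and alternatives $y^k\in S_k\setminus\{\phi(S_k)\}$, there is a strictly increasing, strictly concave $f:\mathbb R_+\to\mathbb R$ such that $\sum_if(\phi_i(S_k))>\sum_if(y^k_i)$ for every $k$.*

*(c) There are an ordered field $\mathbb K\supseteq\mathbb R$ and a strictly increasing, strictly concave $f:\mathbb R_+\to\mathbb K$ such that, for every problem $S$, the solution $\phi(S)$ is the unique maximizer over $S$ of*
$$W(u)=\sum_i f(u_i).$$

*Proof.* Assume (a). Place the $S_k$ on disjoint sets of parties and let $S$ be their product, so that $x=\phi(S)$ has blocks $\phi(S_k)$. Let $d^k$ equal $y^k-\phi(S_k)$ in block $k$ and zero elsewhere. We claim that some weight vector $w$ satisfies
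$$w_i>0\ \text{ for all } i,\qquad w_i>w_j\ \text{ whenever } x_i<x_j,\qquad w\cdot d^k\le0\ \text{ for all } k.$$
If not, Motzkin's transposition theorem gives
$$\sum_k\mu_kd^k=\nu+\sum_{x_i<x_j}\delta_{ij}(e_i-e_j)$$
with $\mu,\nu,\delta\ge0$ and $(\nu,\delta)\ne0$. Scale the multipliers so that $\sum_k\mu_k\le1$ and $x+\sum\delta_{ij}(e_i-e_j)\ge0$. Then $x+\sum_k\mu_kd^k\in S$. If $\delta=0$, this contradicts efficiency. Otherwise we can discard $\nu$ by free disposal and contradict Lemma 6.

The weights decrease strictly from each level of $x$ to the next. We can therefore choose a bounded, positive, strictly decreasing function $\psi$ on $\mathbb R_+$ such that, for every $i$, $\psi(u)>w_i$ when $u<x_i$ and $\psi(u)<w_i$ when $u>x_i$. Let $f(u)=\int_0^u\psi$. Then $f(u)-f(x_i)<w_i(u-x_i)$ whenever $u\ne x_i$. Summing over block $k$ and using $w\cdot d^k\le0$, we obtain (b).

Assume (b). For each finite set $J$ of pairs $(S,y)$ with $y\in S\setminus\{\phi(S)\}$, choose a function $f_J$ as in (b). The families $\{J:(S,y)\in J\}$ have the finite intersection property, and so they belong to a common ultrafilter. Let $\mathbb K$ be the corresponding ultrapower of $\mathbb R$, and let $f(u)$ be the class of $(f_J(u))_J$. Each strict inequality required in (c) holds for $f_J$ on a member of the ultrafilter, and hence holds in $\mathbb K$.

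Finally, assume (c). The rule is efficient because $f$ is strictly increasing, anonymous because $W$ is symmetric with a unique maximizer, and consistent because $W$ is additive. $\square$

The passage from weights to a concave function follows the method of Afriat (1967). The larger field in (c) serves to express absolute priority, since one marginal value can be infinitely greater than another. We next restate this in terms of real numbers.

## 6 Thresholds and the Sequential Procedure

A *band system* is a possibly empty family of disjoint open intervals $I=(a,b)\subseteq(0,\infty)$, called *bands*, each with a concave, strictly increasing function $F_I:I\to\mathbb R$. We allow $b=\infty$. We extend $F_I$ to the finite endpoints of $I$ by taking limits, allowing $F_I(a)=-\infty$. A level $t\ge0$ that lies in no band is a *threshold*. Let
$$S_{\ge t}=\{u\in S:u\ge t\mathbf 1\},\qquad G_I(u)=\sum_iF_I(\min\{u_i,b\}).$$
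A rule *obeys* the band system if each solution $x=\phi(S)$ satisfies two conditions.

* **(T)** If $t$ is a threshold and $t\mathbf 1\in S$, then $x\ge t\mathbf 1$.
* **(B)** If $I=(a,b)$ is a band and $a\mathbf 1\in S$, then $x$ maximizes $G_I$ over $S_{\ge a}$.

Thus everyone is raised to a threshold whenever this is possible, and finite trade-offs are made within a band. Leximax has no bands. Utilitarianism has the single band $(0,\infty)$ with a linear function.

**Theorem 8.** *Every admissible rule obeys a band system.*

*Proof.* Take $f$ and $W$ from Theorem 7(c). For $J=[p,q]$ with $p<q$, write $f[J]=(f(q)-f(p))/(q-p)$. This slope is positive and decreases as either endpoint moves to the right. An element of $\mathbb K$ is *finite* if its absolute value is bounded by an integer. Its *standard part* is then the real number from which it differs infinitesimally.

Let $U$ be the set of $t>0$ for which $f[J]/f[J']$ is finite for some $J\subset[0,t)$ and $J'\subset(t,\infty)$. This set is open, and we take its components as the bands. Near a point of $U$, all slopes have finite ratios, since they lie between $f[J']$ and $f[J]$. By compactness, the same is true of any two compact intervals in one band $I$. Fix $J_0=[p_0,q_0]\subset I$, and let $F_I(u)$ be the standard part of $(f(u)-f(p_0))/f[J_0]$. Then $F_I$ is real-valued, concave and strictly increasing on $I$.

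To verify (T), suppose some $x_i<t$, and move from $x$ to $(x+t\mathbf 1)/2\in S$. Parties below $t$ gain over intervals in $[0,t)$, and parties above $t$ lose over intervals in $(t,\infty)$. Since $t\notin U$, each loss in $W$ is infinitesimal relative to the gain of party $i$. Thus $W$ increases, a contradiction.

To verify (B), note that $a$ is a threshold, so that $x\in S_{\ge a}$. Suppose $G_I(y)>G_I(x)$ for some $y\in S_{\ge a}$, and let $x^\theta=(1-\theta)x+\theta y$. The function $G_I(x^\theta)$ is concave and finite on $(0,1]$ and tends to $G_I(x)$ as $\theta\downarrow0$. It is therefore strictly increasing on some interval $(0,\theta_0)$. Shrink this interval so that each nonconstant coordinate of $x^\theta$ stays in $I$ or stays above $b$. Slopes above $b$ are infinitesimal relative to $f[J_0]$, because $b\notin U$. Hence for $0<\theta<\theta'<\theta_0$, the standard part of
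$$\big(W(x^{\theta'})-W(x^\theta)\big)/f[J_0]$$
is $G_I(x^{\theta'})-G_I(x^\theta)>0$. But $W(x^\theta)$ is concave with its maximum at $\theta=0$, and so it is nonincreasing. $\square$

Conversely, any band system can be implemented as follows.

*Step 1.* Compute the maximin value $c=\max\{t:t\mathbf 1\in S\}$.

*Step 2.* Suppose some band $I=(a,b)$ has $a\le c<b$, and $G_I$ is finite somewhere on $S_{\ge a}$. Maximize $G_I$ over $S_{\ge a}$, breaking ties by maximizing
$$H_I(u)=-\sum_i\exp(-\min\{u_i,b\}).$$
Choose a party whose optimal utility is below $b$, and fix it at that value.

*Step 3.* If there is no such band, choose a party whose utility equals $c$ throughout $S_{\ge c}$, and fix it at $c$.

*Step 4.* Repeat with the reduced problem of the remaining parties.

Every optimization problem in this procedure is convex. Step 3 is the standard step for computing a leximax solution on a convex set. The following is proved in Appendix 2.

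**Theorem 9.** *For every band system, the procedure is well defined, does not depend on the choices of parties, and yields an admissible rule that obeys the system. If every $F_I$ is strictly concave, this is the only admissible rule that obeys it.*

Theorems 8 and 9 classify the admissible rules up to the resolution of ties that arise from linear pieces of the $F_I$. Theorem 7 governs those ties as well, but we do not list the possible ways of resolving them.

## 7 Rules with a Single Parameter

A rule is *translation invariant* if $\phi(\operatorname{hull}(S+c\mathbf 1))=\phi(S)+c\mathbf 1$ for all $c>0$. This is natural when the trade-off depends only on differences in utility, as it does with the parameter $\Delta$. A rule is *scale invariant* if $\phi(cS)=c\,\phi(S)$ for all $c>0$. Both properties allow comparison of utilities across parties.

To use them, we must recover the band system from the rule's choices. For $0<v<w$, let $\lambda(v,w)$ be the supremum of the $p>0$ such that
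$$\phi\big(\operatorname{hull}\{(v,w),\,(v+\epsilon,w-p\epsilon)\}\big)\ne(v,w) \tag{2}$$
for all sufficiently small $\epsilon>0$. This is the highest rate at which the rule will charge a party at level $w$ in order to help a party at level $v$.

**Lemma 10.** *For the band system constructed in Theorem 8, $\lambda(v,w)=\infty$ if a threshold lies strictly between $v$ and $w$. If $[v,w]$ lies in a band with function $F$, then $\lambda(v,w)=F'_+(v)/F'_-(w)$, a finite ratio of one-sided derivatives.*

*Proof.* By Theorem 7(c) and concavity, (2) holds for all small $\epsilon$ exactly when
$$f[v,v+\epsilon]\,\big/\,f[w-p\epsilon,w]>p$$
for all small $\epsilon$. In the first case the ratio is infinite for small $\epsilon$. In the second, its standard part tends to $F'_+(v)/F'_-(w)$ as $\epsilon\downarrow0$. $\square$

We call a rule *utilitarian* if its solution always maximizes $\sum_iu_i$.

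**Theorem 11.** *Let $\phi$ be admissible.*

*(a) If $\phi$ is translation invariant, then it is utilitarian, or leximax, or there is a $\kappa>0$ such that it always maximizes $-\sum_i\exp(-\kappa u_i)$.*

*(b) If $\phi$ is scale invariant, then it is utilitarian, or leximax, or there is an $\alpha>0$ such that it always maximizes the $\alpha$-fair SWF $\sum_iu_i^{1-\alpha}/(1-\alpha)$. The sum is read as $\sum_i\log u_i$ when $\alpha=1$, and it omits parties whose utility is identically zero.*

*Proof.* Suppose there are no bands. Leximax is admissible and obeys the empty system, so $\phi$ is leximax by Theorem 9.

Otherwise $\lambda(v,w)$ is finite for all $v<w$ in some band. In case (a), $\lambda(v,w)$ depends only on $w-v$, and so it is finite whenever $w-v$ is small. By Lemma 10 there is no positive threshold. There is thus one band $(0,\infty)$, whose function $F$ satisfies
$$\frac{F'_+(v+c)}{F'_-(w+c)}=\frac{F'_+(v)}{F'_-(w)}\qquad(0<v<w,\ c>0).$$
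Taking right-hand limits in $w$ replaces $F'_-$ by $F'_+$. It follows that $\log F'_+(v+c)-\log F'_+(v)$ does not depend on $v$. As a function of $c$ this increment is additive and nonincreasing, and so it equals $-\kappa c$ for some $\kappa\ge0$. Thus $F'(u)$ is proportional to $\exp(-\kappa u)$, and (B) gives the result. The value $\kappa=0$ is the utilitarian case.

In case (b), $\lambda(v,w)$ depends only on $w/v$. The same argument in the variable $\log u$ shows that there is one band $(0,\infty)$ and that $F'(u)$ is proportional to $u^{-\alpha}$ for some $\alpha\ge0$. We apply (B) after using consistency to remove the parties whose utility is identically zero. $\square$

Each listed rule is admissible and has the stated invariance, if utilitarian ties are broken, for example, by leximax.

Part (b) also contains Lensberg's (1988) characterization of the Nash solution. An admissible rule that is invariant under separate rescalings selects $(1,\frac12)$ from $\{u\ge0:u_1+2u_2\le2\}$, and the only listed rule that does so has $\alpha=1$.

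## 8 Applications

### 8.1 Thresholds Measured from the Worst-Off

The Williams–Cookson criterion has a maximin part and a utilitarian part. For an admissible rule, either part by itself forces the corresponding extreme in every problem.

**Theorem 12.** *Let $\phi$ be admissible and $\Delta>0$.*

*(a) Suppose $\phi$ selects a maximin point in each two-party problem whose efficient points all satisfy $|u_1-u_2|<\Delta$. Then $\phi$ is leximax.*

*(b) Suppose $\phi$ maximizes $u_1+u_2$ in each two-party problem whose efficient points all satisfy $|u_1-u_2|>\Delta$. Then $\phi$ is utilitarian.*

*Proof.* In case (a), $\lambda(v,w)=\infty$ whenever $w-v<\Delta$. By Lemma 10 there are no bands, and Theorem 9 applies. In case (b), $\lambda(v,w)=1$ whenever $w-v>\Delta$. Every positive level lies inside such an interval, and so there is one band $(0,\infty)$. Its function satisfies $F'_+(v)=F'_-(w)$ for all such pairs and is therefore affine. $\square$

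No admissible rule can satisfy both hypotheses. Thus no extension of the Williams–Cookson criterion to $n$ parties is admissible, whether it uses one SWF or a sequence of them, and however it breaks ties. This includes the Hooker–Williams and Chen–Hooker schemes.

A related limitation concerns how solutions are computed. Linear and mixed integer linear models with rational data return rational basic solutions.

**Theorem 13.** *An admissible, translation invariant rule that selects a rational point from every rational polytope in its domain is utilitarian or leximax.*

*Proof.* By Theorem 11, we need only exclude the exponential rules. On $\{u\ge0:u_1+pu_2\le c\}$ with $c$ a large integer, such a rule selects a point with $u_1-u_2=(\log p)/\kappa$. This cannot be rational for both $p=2$ and $p=3$. $\square$

### 8.2 Thresholds at a Fixed Level

A consistent compromise becomes available if the threshold is a fixed utility level $\tau$, such as an acceptable life expectancy. Take the single band $(\tau,\infty)$ with $F(u)=u$. The procedure of Section 6 then follows leximax as long as the maximin value is below $\tau$. Once all remaining parties can reach $\tau$, it maximizes their total utility subject to that floor. Apart from tie-breaking, this requires only linear programming when the constraints are linear.

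For example, suppose the constraints are $u_1+2u_2+4u_3\le21$ and $u_3\le1$, and let $\tau=3$. The procedure fixes $u_3=1$ and then obtains $(11,3,1)$. The utilitarian solution is $(21,0,0)$, and the leximax solution is $(\frac{17}3,\frac{17}3,1)$.

## 9 Conclusion

We have shown that efficiency, anonymity and consistency force an allocation method to maximize an additive concave SWF, even when it is allowed to be sequential and discontinuous. Beyond ordinary concave sums, this freedom adds only absolute priority at fixed utility levels and ways of breaking ties. A modeler who wants a consistent trade-off with one parameter measured in units of utility can use a fixed threshold $\tau$. If the trade-off must depend only on utility differences, the sole intermediate option is the exponential SWF, in which a party's marginal weight halves with every $(\log2)/\kappa$ units of utility.

The results concern single-valued rules on convex problems, and the proofs use arbitrarily many parties. They constrain a general-purpose method through its behavior on linear models, but they do not classify its choices on discrete feasible sets. That question, and the case of a bounded population, are not settled here.

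## References

Afriat, S. N. (1967). The construction of utility functions from expenditure data. *International Economic Review* 8, 67–77.

Chen, V. and J. N. Hooker (2020). Balancing fairness and efficiency in an optimization model. arXiv:2006.05963.

Deschamps, R. and L. Gevers (1978). Leximin and utilitarian rules: A joint characterization. *Journal of Economic Theory* 17, 143–163.

Harsanyi, J. C. (1959). A bargaining model for the cooperative $n$-person game. In *Contributions to the Theory of Games IV*. Princeton University Press.

Hooker, J. N. and H. P. Williams (2012). Combining equity and utilitarianism in a mathematical programming model. *Management Science* 58, 1682–1693.

Kolm, S.-C. (1976). Unequal inequalities I. *Journal of Economic Theory* 12, 416–442.

Lensberg, T. (1987). Stability and collective rationality. *Econometrica* 55, 935–961.

Lensberg, T. (1988). Stability and the Nash solution. *Journal of Economic Theory* 45, 330–341.

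Nakada, S. and N. Sakamoto (2024). The multi-threshold generalized sufficientarianism and level-oligarchy. RCNE Discussion Paper 13, Hitotsubashi University.

Pivato, M. (2014). Additive representation of separable preferences over infinite products. *Theory and Decision* 77, 31–83.

Roberts, K. W. S. (1980). Interpersonal comparability and social choice theory. *Review of Economic Studies* 47, 421–439.

Thomson, W. and T. Lensberg (1989). *Axiomatic Theory of Bargaining with a Variable Number of Agents*. Cambridge University Press.

Williams, A. and R. Cookson (2000). Equity in health. In *Handbook of Health Economics*, vol. 1. Elsevier.

Young, H. P. (1987). On dividing an amount according to individual claims or liabilities. *Mathematics of Operations Research* 12, 398–414.

## Appendix 1

*Proof of Lemma 1.* The case $B=0$ is trivial. Otherwise we normalize $\rho$ to map $[0,B]$ onto $[0,1]$ and use the coordinates $r_j=\rho(u_j)$. Any feasible system of upper bounds on nonnegative linear combinations of $r_j\in[0,1]$ defines a problem in the original coordinates. Writing $s$ again for the transformed cap, we must consider
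$$Q(s,t)=\{r\in[0,1]^2: r_1\le s,\ r_1+r_2\le2t\}.$$
If $2t\ge1+s$, the only efficient point is $(s,1)$, and the lemma holds. We therefore assume $2t<1+s$, so that $t<1$.

*Case 1: $s>t$.* We show that the solution is $(t,t)$. Choose $m\ge3$ with $1/(m-1)\le s-t$. With indices taken modulo $m$, consider the problem in $r\in[0,1]^m$ defined by
$$\sum_jr_j\le mt,\qquad \sum_{k=0}^{m-1}\frac{k}{m-1}\,(r_{j+k}-t)\le s-t\quad(j=1,\dots,m).$$
It is invariant under rotation, so its solution is constant. By efficiency the solution is $t\mathbf 1$.

In the reduced problem of $(r_1,r_2)$, the first constraint becomes $r_1+r_2\le2t$, and the constraint with $j=2$ becomes $r_1\le s$. Each other constraint has the form
$$\frac{k}{m-1}(r_1+r_2-2t)+\frac{r_2-t}{m-1}\le s-t$$
and is redundant. The reduced problem is therefore $Q(s,t)$, and its solution is $(t,t)$.

*Case 2: $s\le t$.* Let $p$ be the first coordinate of the solution of $Q(s,t)$. It suffices to show $p=s$, since the second coordinate is then $2t-s\ge s$. Suppose $p<s$, and choose $m\ge3$ with $p+m(s-p)>t$. Consider the problem in $r,r'\in[0,1]^m$ defined by
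$$r_1\le s,\qquad \sum_jr_j\le ms,\qquad \sum_j(r_j+r'_j)\le2mt.$$
At its solution $r_2=\dots=r_m$ and $r'_1=\dots=r'_m$.

We claim $r_1=r_2$. Otherwise $(r_1+r_2)/2<s$. This follows from the first constraint if $r_1>r_2$, and from the second constraint and $m\ge3$ if $r_1<r_2$. The reduced problem of $(r_1,r_2)$ has the form $Q(s,t')$. Its solution is efficient and differs from $(s,1)$, so that $t'=(r_1+r_2)/2<s$. Case 1 now gives $r_1=r_2$ after all.

The third constraint is tight. If it were slack, efficiency would give $r'=\mathbf 1$ and $\sum_jr_j=ms$, for a total of $m(1+s)>2mt$. Thus $r_j+r'_j=2t$ for all $j$. The reduced problem of $(r_1,r'_1)$ is then $Q(s,t)$, and so every $r_j$ equals $p$. The reduced problem of $(r_2,r'_2)$ is $Q(s',t)$, where
$$s'=\min\{1,\ p+m(s-p)\}>t.$$
Case 1 gives $p=t\ge s$, a contradiction. $\square$

## Appendix 2

*Proof of Theorem 9.* Let $K(S)$ be the set of $x\in S$ that satisfy (T) and (B) and that, whenever the maximum in (B) is finite, also maximize $H_I$ among the maximizers of $G_I$. Let $c$ be the maximin value of $S$. We first describe $K(S)$.

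*Case 1: Step 2 applies, with band $I=(a,b)$.* Every threshold $t\le c$ is at most $a$, and every other band that begins at or below $c$ ends at or below $a$. The conditions for these thresholds and bands hold throughout $S_{\ge a}$. So $K(S)$ is the set of solutions of the optimization problem in Step 2, which is nonempty by compactness and upper semicontinuity.

All points of $K(S)$ have the same truncated utilities $\min\{u_i,b\}$. Otherwise the midpoint of two of them would maximize $G_I$ and have a larger value of $H_I$. Since $c<b$, some party $i$ has the same utility $\gamma<b$ throughout $K(S)$.

*Case 2: Step 3 applies.* Then $c$ is a threshold. If a band $I$ begins at $c$, then $G_I=-\infty$ throughout $S_{\ge c}$, and $F_I(c)=-\infty$. Hence $K(S)=S_{\ge c}$. Some party $i$ has utility $\gamma=c$ throughout this set, since otherwise averaging would give a point with all utilities above $c$.

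We now show by induction on $|N|$ that exactly one $x\in S$ satisfies
$$x_M\in K(S^x_M)\quad\text{for all nonempty } M\subseteq N. \tag{3}$$
For one party, the two cases give $K([0,s])=\{s\}$. For more parties, take any $i$ and $\gamma$ as above, and let $S'=\{v:(\gamma,v)\in S\}$, where $\gamma$ occupies coordinate $i$. Let $x'$ be the unique point that satisfies (3) for $S'$. Any point satisfying (3) for $S$ must be $x=(\gamma,x')$. This point satisfies (3) when $i\notin M$, so it remains to consider sets $M$ that contain $i$.

In Case 1, $S'$ contains the restriction of a point of $K(S)$. Since $x'\in K(S')$, we have $x'\ge a\mathbf 1$, and $x'$ maximizes $(G_I,H_I)$ lexicographically over $S'_{\ge a}$. Hence $x\in K(S)$. The terms of $G_I$ and $H_I$ for parties outside $M$ are finite constants, and so $x_M$ maximizes $(G_I,H_I)$ over $(S^x_M)_{\ge a}$. The maximin value of $S^x_M$ is below $b$, since otherwise $b\mathbf 1$ would improve $G_I$, given that $x_i<b$. Thus $S^x_M$ falls under Case 1 with the same band, and (3) holds.

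In Case 2, condition (T) for $S'$ gives $x'\ge c\mathbf 1$. Every point of $(S^x_M)_{\ge c}$ extends to a point of $S_{\ge c}$ and so has $i$th coordinate $c$. Thus $S^x_M$ has maximin value $c$ and falls under Case 2, and (3) again holds.

The induction shows that the procedure computes the unique point satisfying (3), whichever parties it chooses. The resulting rule obeys the band system. It is anonymous by uniqueness, and it is consistent because (3) passes to reduced problems. Applying (3) to single parties shows that no one coordinate of the solution can be raised. By free disposal, the rule is efficient.

Finally, suppose every $F_I$ is strictly concave. Whenever the maximum in (B) is finite, all maximizers of $G_I$ then have the same truncated utilities, so that $H_I$ plays no role. Any consistent rule that obeys the band system therefore satisfies (3) and coincides with the rule just constructed. $\square$
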